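\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\LL}{\mathcal L}
\newcommand{\hj}{{\hat\jmath}}

\title{Closed-loop selection of consensus in a discrete-choice\\ LQG game with strong conformity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under strong social pressure, the min-Linear Quadratic Gaussian (LQG) mean-field game of collective choice has several equilibria, including deadlock and consensus on an inferior destination. This paper determines which outcome occurs when $N$ agents play the game exactly, each reacting to the states of all the others. We consider scalar states and finitely many destinations. Each agent applies the LQG feedback law toward an aim point, which it revises freely within a fixed compact interval. This game has a unique Markov perfect equilibrium. When the conformity weight $q$ satisfies $(\log N)^2\ll q\le N$, we prove that with probability tending to one all $N$ agents choose the same destination, that this destination is asymptotically the cheapest, and that the average cost approaches that of a central planner. All errors are $O(q^{-1/4}\sqrt{\log N})$, uniformly in the initial mean. In the symmetric two-choice problem, deadlock is therefore not selected, and each consensus has limiting probability one half. The proof bounds the total strategic influence of the agents on one another by the inefficiency of the equilibrium, and then bounds the inefficiency through a conservation law. The limit $N\to\infty$ at fixed $q$ is not covered.
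\end{abstract}

\section{Introduction}
A group that has to settle on one of several destinations can fail in two ways. It may remain divided, or it may agree on a poor alternative. A central question about any model of collective choice is whether social interaction protects the group from these failures. In models of opinion dynamics, it is addressed through the stability of the equilibria of an ODE \citep{gray}. For agents that plan ahead, the usual description is a mean-field game (MFG) \citep{huang,lasry}. This is a boundary value problem in time, and it does not indicate which of its solutions will be realized.

We study the question in the min-LQG model of \citet{salhab}. Agents pay for their control effort, for their distance from the population mean, and for their final distance from the nearest destination. For two symmetric destinations and a large conformity weight $q$, \citet{lori} proved that deadlock is an unstable fixed point of the self-consistency map, and deduced the existence of two asymmetric equilibria. They point out that this instability is a property of an iteration and does not describe the evolution of the population. Deadlock remains an MFG equilibrium for every $q$. For large $q$, so does consensus on the farther destination when the initial mean is slightly biased.

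A natural way to decide between these outcomes is to return to the $N$-player game. Its equilibria converge when the MFG is monotone and regular \citep{cdll}. Without monotonicity, \citet{lacker} showed under general assumptions that limits of closed-loop equilibria are weak MFG equilibria, a class that includes deadlock. Sharper selection results fall into two groups. The first concerns two-state models, in which the population is described by a single number \citep{cdfp,bz}. The second concerns diffusions with \emph{open-loop} strategies, where a deviation by one agent leaves the controls of the others unchanged. For a linear-quadratic model, \citet{dft} identified the limit through the entropy solution of a Burgers equation, and found an even lottery at the symmetric initial condition. \citet{cd} proved selection of minimizers in a class of linear-quadratic potential games. Most recently, \citet{djs} proved it for smooth submodular potential games, at initial conditions with a unique and stable minimizer. That hypothesis excludes a tie between two destinations, and their Remark 1.1 leaves the closed-loop case open.

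The difficulty with closed-loop strategies is that agents can be \emph{pivotal}. Near a tie, one agent can change the decision of the whole group, and it takes this into account. The usual argument that individual influence is of order $1/N$ therefore fails at the very states where the decision is made.

In this paper we prove closed-loop selection for the scalar min-LQG game, including at ties. There are two restrictions. First, each control differs from the linear LQG feedback by a term with a fixed, but arbitrary, bound. The MFG equilibrium feedbacks have this form. Second, the population size satisfies $N\ge q$ and $\log N\ll\sqrt q$. We show that the unique Markov perfect equilibrium is then asymptotically unanimous and socially optimal (Theorem \ref{th:main}). No smallness is required of the horizon or of the terminal costs. For the symmetric data of \citet{lori}, all agents choose the same destination, and each destination is selected with limiting probability $1/2$ (Theorem \ref{th:sym}). Exactness of the equilibrium is essential, because deadlock remains an approximate equilibrium in the same regime.

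Our analysis has two parts. Two agents have the same value whenever they meet, and strong conformity makes meetings frequent. We use this to show that all agents steer with nearly one common velocity. The \emph{sum} of the $N$ squared discrepancies is controlled by the inefficiency of the equilibrium, so the discrepancies can be removed by a change of measure. Under the new measure, the population mean follows an order-preserving flow. This gives an approximate Burgers equation for the common velocity, which in turn controls the inefficiency. Gronwall's lemma closes the argument. The link between selection and the Burgers equation is taken from \citet{dft}, and we use the transformation of \citet{hopf} and a version of the one-sided bound of \citet{oleinik}. The principle that independent noises limit the average influence of players appears in \citet{alnajjar} and \citet{lacker}.

Section \ref{sec:model} formulates the game, and Section \ref{sec:prop} gives the basic properties of its equilibrium. The pivotal effects are estimated in Section \ref{sec:pivot}. The selection and symmetry-breaking theorems are stated and proved in Section \ref{sec:main}.

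\section{The $N$-player min-LQG discrete choice problem}\label{sec:model}
Consider $N\ge2$ agents with scalar states $x_i$. Let $X=\frac1N\sum_ix_i$ be their mean and $\xi_i=x_i-X$ their deviations. The dynamics and costs are
\begin{gather}
dx_i=(ax_i+bu_i)\,dt+\sigma\,dW_i,\\
J_i=\E\Big\{\int_0^T\Big(\frac q2\xi_i^2+\frac r2u_i^2\Big)dt+\min_{1\le j\le k}\Big(\frac M2(x_i(T)-y_j)^2+\theta_j\Big)\Big\}.\label{eq:cost}
\end{gather}
Here the $W_i$ are independent Brownian motions, $a\in\R$, $b\ne0$, and $q,r,\sigma,M,T>0$. The destinations $y_1,\dots,y_k$ are distinct and $k\ge2$. The constants $\theta_j$ allow them to be unequally attractive. Agent $i$ \emph{chooses} $j$ if $j$ is the only index attaining the minimum in Eq.~\eqref{eq:cost}. A lone noiseless agent that starts at $X$ and is assigned to destination $j$ has optimal cost
\begin{equation}\label{eq:kappa}
\kappa_j(X)=\frac{M(e^{aT}X-y_j)^2}{2+2M\beta\int_0^Te^{2at}dt}+\theta_j,\qquad \beta=\frac{b^2}r .
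\end{equation}

Let $p$ solve $\dot p=\beta p^2-2ap-q$ with $p(T)=M$. Let $p_m$ be the solution for $q=0$, and put $\varphi(t)=\exp\int_t^T(a-\beta p_m)$. Any control can be written as
\begin{equation}\label{eq:aim}
u_i=-\frac br\big(p\,\xi_i+p_mX-M\varphi\,\psi_i\big).
\end{equation}
For $\psi_i\equiv y$, this is the LQG mean-field feedback for the single destination $y$. We therefore call $\psi_i$ the \emph{aim} of agent $i$.

Fix a compact interval $I$ containing all the $y_j$. A \emph{strategy} is a Borel map $\psi_i:[0,T]\times\R^N\to I$, and strategies that agree almost everywhere are identified. By Girsanov's theorem, each profile of strategies determines the law of the state. A profile is a \emph{Markov perfect equilibrium} if, from every initial time and state, no agent can lower its remaining cost by adopting another strategy.

\subsection{Normal form of the game}
Introduce the state $\varphi x_i/\sigma$ and the time $\int_0^t\varphi^2$, and set
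\[
\alpha_i=\frac{\beta M}\sigma\psi_i,\quad \rho=\frac{\beta(p-p_m)}{\varphi^2},\quad Q=\frac{\beta q}{\varphi^4},\quad c_j=\frac{\beta M}{\sigma}y_j,\quad \ell_j=\frac\beta{\sigma^2}\Big(\frac M2y_j^2+\theta_j\Big).
\]
The change of state and time does not depend on $q$ or $N$. We keep the letters $x,X,\xi,t,T,W$ for the new variables. Direct substitution gives
\begin{equation}\label{eq:sde}
dx_i=(-\rho\,\xi_i+\alpha_i)\,dt+dW_i,\qquad \dot\rho=\rho^2-Q,\quad\rho(T)=0 .
\end{equation}
The action $\alpha_i$ ranges over a compact interval $A\subset[-K,K]$ that contains every $c_j$. Define
\[
h(z)=\min_jh_j(z),\qquad h_j(z)=\ell_j-c_jz .
\]
Let $j(z)$ be the least minimizing index and $c(z)=c_{j(z)}$. The minimizer is unique except at the \emph{kinks} of $h$, of which there are at most $k-1$.

Apply It\^o's formula to $\frac12p_mx_i^2$ in the original variables. Up to a term independent of the controls, $\beta J_i/\sigma^2$ then equals
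\[
\E\Big\{\int\Big(\tfrac12(\alpha_i-\rho\xi_i)^2+\tfrac12Q\xi_i^2\Big)dt+h(x_i(T))\Big\}.
\]
A bar will denote an average over the agents. The drift of $\frac12\rho\xi_i^2$ is
\[
-\tfrac12(\rho^2+Q)\xi_i^2+\rho\xi_i(\alpha_i-\bar\alpha)+\tfrac12\rho(1-1/N).
\]
Adding it to the running cost, and dropping terms independent of the controls, we find that agent $i$ minimizes
\begin{equation}\label{eq:V}
V_i(t,x)=\E_{t,x}\Big\{\int_t^T\Big(\frac12\alpha_i^2-\rho\,\xi_i\bar\alpha\Big)ds+h(x_i(T))\Big\}.
\end{equation}
Likewise, up to the factor $\sigma^2/\beta$ and a term independent of $j$, Eq.~\eqref{eq:kappa} becomes $\kappa_j(X)=h_j(X)-\frac12c_j^2T$.

We have $\lambda^2\le Q\le\Lambda^2$, where $\lambda$ and $\Lambda$ are fixed positive multiples of $\sqrt q$. Comparison for the Riccati equation gives
\begin{equation}\label{eq:rho}
\lambda\tanh(\lambda(T-t))\le\rho(t)\le\Lambda,\qquad e^{-\int_t^s\rho}\le2e^{-\lambda(s-t)}\quad(t\le s\le T).
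\end{equation}

\begin{remark}\label{rem:mfg}
Bounding the aims does not remove any of the competing mean-field outcomes. Take $\theta_j=0$. By Theorems 2 and 5 of \citet{salhab}, MFG equilibria correspond to fixed points of a continuous map on the simplex of population shares $v$, and the best response is a convex combination of the $k$ LQG tracking laws. In normal form, $v$ prescribes the mean $X(0)+c^vt$, with $c^v=\sum_jv_jc_j$. The $j$th tracking law has action
\[
c^v+e^{-\int_t^T\rho}(c_j-c^v)\in A.
\]
So the best response also has its action in $A$. By Eq.~\eqref{eq:rho}, its terminal state is within $O(\lambda^{-1/2})$ of $X(0)+c^vT$ in $L^2$. Suppose $j$ is the only minimizing index at $X(0)+c_jT$. For large $q$, the map then sends a small convex neighborhood of the $j$th vertex into itself. Brouwer's theorem gives an equilibrium in which nearly all agents choose $j$, whether or not $j$ is the cheapest destination.
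\end{remark}

\section{Properties of the Markov perfect equilibrium}\label{sec:prop}
\subsection{Existence, uniqueness and symmetry}
Write $\partial_i=\partial/\partial x_i$, and let $\Pi$ be the projection of $\R$ onto $A$. The following theorem is proved in Appendix \ref{app:wp}.

\begin{theorem}\label{th:wp}
For every $N\ge2$ and $q>0$, the game with aims in $I$ has exactly one Markov perfect equilibrium $\alpha$. Its values $V_i$ are continuous, and almost everywhere
\begin{equation}\label{eq:foc}
\alpha_i=\Pi\big(\rho\,\xi_i/N-\partial_iV_i\big).
\end{equation}
Moreover, $V_i(t,x)=V_l(t,x)$ whenever $x_i=x_l$.
\end{theorem}

From now on $\PP=\PP_{t,x}$ and $\E=\E_{t,x}$ refer to this equilibrium, and $x_s\in\R^N$ is the state at time $s$. Functions inside time integrals are evaluated at $(s,x_s)$. We set
\[
\LL_0=\partial_t+\tfrac12\Delta-\rho\,\xi\cdot\nabla,\qquad \LL=\LL_0+\alpha\cdot\nabla,
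\]
and write $S_{t,s}$ for the Gaussian transition operators of $\LL_0$. Vector norms are Euclidean and are \emph{not} normalized by $N$. Differential identities hold almost everywhere. The regularity needed for It\^o's formula is recorded in Lemma \ref{lem:lin}.

\subsection{Cohesion and meeting times}
Our small parameter is
\begin{equation}
\eta=q^{-1/4}\sqrt{\log N}.
\end{equation}
In the remainder of the main text we assume $q\le N$ and $\eta\le\eta_0$. The constant $\eta_0$ is taken sufficiently small, which forces $q$ and $N$ to be large. Both $\eta_0$ and the generic constant $C$ depend only on $a,b,r,\sigma,M,T,I$ and the $(y_j,\theta_j)$. We will repeatedly use
\begin{equation}\label{eq:scales}
\lambda^{-1/2}\le C\eta,\qquad N^{-1/4}\le C\eta,\qquad \Lambda\le C\sqrt N .
\end{equation}
The spread of the population is measured by
\[
m(x)=\max_i|\xi_i|,\qquad \omega(x)=\eta+m(x),\qquad \omega_*=\sup_{s\ge t}\omega(x_s).
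\]
Outside a time integral, $\omega$ denotes the value at the initial state. The next lemma is proved in Appendix \ref{app:coh}.

\begin{lemma}\label{lem:coh}
Let the state follow Eq.~\eqref{eq:sde} from $(t,x)$, with arbitrary progressively measurable actions in $[-K,K]$. There is a random variable $\Theta\ge0$ such that
\begin{equation}\label{eq:coh}
m(x_s)\le2e^{-\lambda(s-t)}m(x)+\Theta\quad(s\ge t),\qquad \PP(\Theta>z\eta)\le N^{-z^2/C}\quad(z\ge C).
\end{equation}
In particular $\|\omega_*\|_{L^8}\le C\omega$. For $n=1,2$ and every random variable $G\ge0$,
\begin{equation}\label{eq:weight}
\E[\omega_*^nG]\le C\omega^n\big(\E G+N^{-3}\|G\|_{L^2}\big).
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:meet}
Let $\varsigma$ be the first time from $t$ on at which $x_i=x_l$, and put $\mu=\lambda/16$. Then
\[
\PP_{t,x}(\varsigma\ge s)\le C\sqrt\lambda\,\omega(x)\,e^{-2\mu(s-t)},\qquad t\le s\le T.
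\]
\end{lemma}
\begin{proof}
Let $z=\sqrt\lambda|x_i-x_l|$ and $F(z)=2+z-e^{-z}\ge1$. Up to time $T-1/\lambda$ we have $\rho\ge\lambda/2$. Before that time and before $\varsigma$, the drift of $F(z)$ is thus at most
\[
-\lambda e^{-z}-\tfrac12\lambda z+4K\sqrt\lambda\le-\tfrac14\lambda(2+z)+4K\sqrt\lambda\le-2\mu F(z).
\]
Here we used $e^{-z}+z/4\ge1/2$ and $\lambda\ge256K^2$. Hence the stopped process $e^{2\mu s}F(z)$ is a supermartingale. Initially $F(z)\le2+2\sqrt\lambda\,m\le C\sqrt\lambda\,\omega$, which proves the claim for $s\le T-1/\lambda$. Later values of $s$ cost at most a factor $e^{2\mu/\lambda}$.
\end{proof}

We fix the times
\[
\tau=6\mu^{-1}\log N,\qquad T_0=T-\tau,\qquad T_1=T_0-\eta .
\]
Since $\tau\le C\eta^2$, we may assume $\tau\le\eta$ and $T_1>0$.

\section{The excess cost and the pivotal effects}\label{sec:pivot}
The goal of this section is to bound the disagreement between the actions of the agents by the inefficiency of the equilibrium.

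\subsection{The excess cost}
With $\mathcal N$ a standard normal variable, define
\[
\Phi(t,X)=-\frac1N\log\E\exp\Big(-Nh\big(X+\sqrt{(T-t)/N}\,\mathcal N\big)\Big),\qquad \zeta=-\partial_X\Phi\in[-K,K].
\]
This is the Hopf--Cole solution of
\[
\LL_0\Phi=\partial_t\Phi+\frac1{2N}\partial_X^2\Phi=\frac12\zeta^2,\qquad \Phi(T,\cdot)=h.
\]
It is the value for a planner who steers only the mean. From $\max_je^{-Nh_j}=e^{-Nh}\le\sum_je^{-Nh_j}$ we obtain
\begin{equation}\label{eq:Phi}
0\le\min_j\Big(h_j(X)-\tfrac12c_j^2(T-t)\Big)-\Phi(t,X)\le\frac{\log k}N .
\end{equation}
Define the \emph{excess cost} $D$ and two related quantities by
\[
D=\bar V-\Phi,\qquad \Gamma=\frac1N\sum_i(\alpha_i-\zeta)^2\le4K^2,\qquad \mathcal W(t,x)=\E\int_t^T|\nabla\bar V|^2ds .
\]

\begin{lemma}\label{lem:D}
We have $\LL D=-\frac12\Gamma$ and $|D(T,x)|\le Km(x)$. For all $(t,x)$,
\begin{equation}\label{eq:DW}
|D(t,x)|\le C\omega+\frac12\E\int_t^T\Gamma\,ds,\qquad \mathcal W(t,x)\le C\omega^2+2\E\int_t^T|D|\,\Gamma\,ds .
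\end{equation}
In particular, $\mathcal W(t,x)\le C(T-t+\omega)^2$.
\end{lemma}
\begin{proof}
Since $\sum_i\xi_i=0$, averaging Eq.~\eqref{eq:V} gives $\LL\bar V=-\frac1{2N}|\alpha|^2$. Also $\LL\Phi=\frac12\zeta^2-\bar\alpha\zeta$. Hence $\LL D=-\frac12\Gamma$. The terminal bound holds because $h$ is $K$-Lipschitz, and the first inequality follows from Lemma \ref{lem:coh}.

For the second, integrate $\LL D^2=|\nabla D|^2-D\Gamma$ along the trajectory, and use $|\nabla\bar V|^2\le2|\nabla D|^2+2K^2/N$. The last claim follows by inserting $|D|\le C(T-s+\omega(x_s))$.
\end{proof}

\subsection{The common velocity}
The conformity cost leads each agent to match a discounted forecast of the motion of the mean. We call this forecast the \emph{common velocity}:
\begin{equation}
Y(t,x)=\E_{t,x}\Big[\int_t^T\rho(s)e^{-\int_t^s\rho}\,\bar\alpha\,ds+e^{-\int_t^T\rho}\,c(X(T))\Big].
\end{equation}
The weights have total mass one, so $Y\in A$. Put $\delta_i=\alpha_i-Y$. By Eq.~\eqref{eq:scales},
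\begin{equation}\label{eq:LY}
\LL Y=-\rho\bar\delta,\qquad |\LL Y|\le\Lambda N^{-1/2}|\delta|\le C|\delta| .
\end{equation}

We decompose the values as
\begin{equation}\label{eq:dec}
V_i=\bar V-\xi_iY+e_i .
\end{equation}
Then $\sum_ie_i=0$, and $e_i=e_l$ on $\{x_i=x_l\}$ by Theorem \ref{th:wp}. We have $\LL V_i=-\frac12\alpha_i^2+\rho\xi_i\bar\alpha$ and
\[
\LL(\xi_iY)=-\rho\xi_i\bar\alpha+Y(\alpha_i-\bar\alpha)+\partial_iY-\frac1N\sum_l\partial_lY .
\]
The terms containing the large coefficient $\rho$ cancel in the sum. What remains is
\begin{equation}\label{eq:Le}
\LL e_i=-(f_i-\bar f),\qquad f_i=\tfrac12\delta_i^2-\partial_iY .
\end{equation}
At the final time $|e_i|\le Cm$, and $e=0$ if the smallest interval containing $x_1,\dots,x_N$ has no kink. Let $B$ be the event $\{e(T,x_T)\neq0\}$.

Inserting Eq.~\eqref{eq:dec} into Eq.~\eqref{eq:foc} gives
\[
\alpha_i=\Pi\Big(Y-\partial_ie_i-\partial_i\bar V+\xi_i\partial_iY+\frac{\rho\xi_i-Y}N\Big).
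\]
The three derivative terms are the pivotal effects. Since $\Pi$ is $1$-Lipschitz and $\Pi(Y)=Y$, Eq.~\eqref{eq:scales} yields the pointwise bound
\begin{equation}\label{eq:delta}
|\delta|^2\le C\Big(\sum_i|\nabla e_i|^2+|\nabla\bar V|^2+\omega^2(1+|\nabla Y|^2)\Big).
\end{equation}

\begin{lemma}\label{lem:pivot}
There is a constant $\omega_0\in(0,1]$ such that, whenever $\omega(x)\le\omega_0$ and $t\le T_0$,
\begin{align}
\varepsilon(t,x)^2:=\E\int_t^{T_0}|\delta|^2ds&\le C\big(\omega^2+\mathcal W(t,x)\big),\label{eq:piv1}\\
\E\int_t^T|\delta|^2ds&\le C\big(\omega^2+\mathcal W(t,x)+N^2\,\PP(B)^{1/2}\big).\label{eq:piv2}
\end{align}
\end{lemma}
\begin{proof}
Let $\chi:[0,T]\to(0,1]$ be a Lipschitz function with $0\le-\dot\chi\le\mu\chi/2$. With all integrals taken over $[t,T]$, set
\[
\mathcal D=\E\int\chi|\delta|^2,\qquad \mathcal Y=\E\int\chi|\nabla Y|^2,\qquad \mathcal T=\chi(T)N^2\,\PP(B)^{1/2}.
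\]

\textbf{Step 1: The gradient of $Y$.}
We integrate $\LL(\chi Y^2)=\dot\chi Y^2+\chi|\nabla Y|^2+2\chi Y\LL Y$ and use Eq.~\eqref{eq:LY}. This gives $\mathcal Y\le C(1+\mathcal D)$.

The martingale part of $Y(s,x_s)$ is bounded by $C(1+\Lambda)$. By the Burkholder--Davis--Gundy inequality, $\int|\nabla Y|^2$ has $L^2$ norm at most $CN$. The same holds for $\int|\delta|^2$, because $|\delta_i|\le2K$. Moreover $|f|^2\le C(|\delta|^2+|\nabla Y|^2)$. Hence Eq.~\eqref{eq:weight} gives
\begin{equation}\label{eq:step1}
\E\Big[\omega_*\int\chi|f|^2\Big]\le C\omega(1+\mathcal D),\qquad \E\Big[\omega_*^2\int\chi|\nabla Y|^2\Big]\le C\omega^2(1+\mathcal D).
\end{equation}
Since $\nabla V_i$ grows at most linearly, the martingale part of each $e_i(s,x_s)$ is square integrable.

\textbf{Step 2: The size of $e$.}
Start the process at an arbitrary point $(s,x')$, and let $\varsigma$ be the meeting time of agents $i$ and $l$. By Eq.~\eqref{eq:Le} and optional stopping,
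\[
(e_i-e_l)(s,x')=\E_{s,x'}\Big[\int_s^{\varsigma\wedge T}(f_i-f_l)\,du+\mathbf 1_{\varsigma\ge T}\,(e_i-e_l)(T,x_T)\Big].
\]
By the Cauchy--Schwarz inequality, the square of the first expectation is at most
\[
\int_s^Te^{\mu(u-s)}\PP_{s,x'}(\varsigma\ge u)\,du\ \cdot\ \E_{s,x'}\int_s^Te^{-\mu(u-s)}(f_i-f_l)^2du .
\]
The square of the second is at most $\PP_{s,x'}(\varsigma\ge T)\,\E_{s,x'}(e_i-e_l)^2(T,x_T)$. We apply Lemma \ref{lem:meet} and sum over all pairs, using $|e|^2=\frac1{2N}\sum_{i,l}(e_i-e_l)^2$. The result is
\[
|e(s,x')|^2\le C\omega(x')\,\E_{s,x'}\Big[\lambda^{-1/2}\int_s^Te^{-\mu(u-s)}|f|^2du+\lambda^{1/2}e^{-\mu(T-s)}|e(T,x_T)|^2\Big].
\]
Now put $x'=x_s$ and integrate against $\chi(s)\,ds$. The Markov property and the bound $\int_t^u\chi(s)e^{-\mu(u-s)}ds\le2\chi(u)/\mu$ give
\[
\lambda\,\E\int\chi|e|^2\le C\lambda^{-1/2}\,\E\Big[\omega_*\int\chi|f|^2\Big]+C\lambda^{1/2}\chi(T)\,\E\big[\omega_*|e(T,x_T)|^2\big].
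\]
We have $\lambda^{-1/2}\le C\omega$ and $|e(T,x_T)|^2\le CN\omega_*^2\mathbf 1_B$. Together with Eq.~\eqref{eq:step1}, this shows that
\begin{equation}\label{eq:step2}
\lambda\,\E\int\chi|e|^2\le C\omega^2(1+\mathcal D)+C\mathcal T .
\end{equation}

\textbf{Step 3: The gradient of $e$.}
Because $\sum_ie_i=0$, we have $\LL|e|^2=\sum_i|\nabla e_i|^2-2e\cdot f$. Apply It\^o's formula to $\chi|e|^2$, and use $2|e||f|\le\lambda|e|^2+\lambda^{-1}|f|^2$. By Step 1 and Eq.~\eqref{eq:step2},
\begin{align*}
\E\int\chi\sum_i|\nabla e_i|^2&\le\chi(T)\,\E|e(T,x_T)|^2+2\lambda\,\E\int\chi|e|^2+\lambda^{-1}\E\int\chi|f|^2\\
&\le C\omega^2(1+\mathcal D)+C\mathcal T .
\end{align*}

\textbf{Step 4: Absorption.}
Integrating Eq.~\eqref{eq:delta} against $\chi$ now gives
\[
\mathcal D\le C\big(\mathcal W+\mathcal T+\omega^2(1+\mathcal D)\big).
\]
The quantity $\mathcal D$ is finite. If $\omega_0$ is small enough, it follows that $\mathcal D\le C(\omega^2+\mathcal W+\mathcal T)$. The choice $\chi\equiv1$ proves Eq.~\eqref{eq:piv2}. For Eq.~\eqref{eq:piv1}, take $\chi(s)=\min\{1,N^{-3}e^{\mu(T-s)/2}\}$. Then $\chi=1$ on $[0,T_0]$ and $\mathcal T\le N^{-1}\le C\omega^2$.
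\end{proof}

Combining Lemmas \ref{lem:D} and \ref{lem:pivot}, we obtain the preliminary bounds
\begin{equation}\label{eq:prelim}
\varepsilon(t,x)\le C,\qquad \varepsilon(T_1,x)\le C\omega\qquad\text{if }\omega(x)\le\omega_0 .
\end{equation}

\section{Selection analysis, and emergence of consensus}\label{sec:main}
We are now ready to state the main theorem. It is expressed in the original variables of Section \ref{sec:model}.

\begin{theorem}\label{th:main}
Fix $a,b,r,\sigma,M,T$, the pairs $(y_j,\theta_j)$ and the compact interval $I$ of aims. There exist $\eta_0>0$ and $C<\infty$ with the following property. Suppose that
\[
N\ge2,\qquad q\le N,\qquad \eta=q^{-1/4}\sqrt{\log N}\le\eta_0 .
\]
Let the initial state be square integrable and independent of the noise, with $\E\max_i|\xi_i(0)|\le N$. Under the Markov perfect equilibrium, let $\hj$ be the least index minimizing $\frac M2(X(T)-y_j)^2+\theta_j$. Then:
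\begin{enumerate}
\item[(i)] With probability at least $1-C\eta$, all $N$ agents choose $\hj$.
\item[(ii)] The destination $\hj$ is nearly the cheapest, and the agents aim close to it over almost the whole horizon:
\[
\E\Big[\kappa_\hj(X(0))-\min_j\kappa_j(X(0))+\frac1N\sum_{i=1}^N\int_0^T(\psi_i-y_\hj)^2dt\Big]\le C\eta .
\]
\item[(iii)] The average cost $\frac1N\sum_iJ_i$ exceeds by at most $C\eta$ its infimum over all square-integrable, progressively measurable controls. These competing controls need not have aims in $I$.
\end{enumerate}
\end{theorem}

We return to the normal form for the proof. The main task is to improve the first bound in Eq.~\eqref{eq:prelim} to $\varepsilon\le C\omega$. Functions of $x$ will also be written as functions of $(X,\xi)$, so that $\partial_X=\sum_i\partial_i$. Note that $\omega$ depends on $\xi$ only.

\subsection{A bounded variation approximation of $Y$}
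Let $\QQ=\QQ_{t,x}$ be the law on $[t,T_0]$ of the system in which every agent uses the common velocity,
\[
dx_i=(-\rho\,\xi_i+Y(s,x_s))\,ds+dW_i .
\]
By Lemma \ref{lem:lin}, $Y$ is Lipschitz in $x$ on $[0,T_0]$. The size of its Lipschitz constant will play no role. We need two properties of $\QQ$.

First, $\QQ$ is close to $\PP$. By Girsanov's theorem, the relative entropy of $\PP$ with respect to $\QQ$ on $[t,T_0]$ is $\varepsilon^2/2$. Pinsker's inequality bounds their total variation distance by $\varepsilon$. Also $|\E Y(s,x_s)-Y(t,x)|\le C\varepsilon$ by Eq.~\eqref{eq:LY}. Hence
\begin{equation}\label{eq:mart}
\big|\E^{\QQ}Y(s,x_s)-Y(t,x)\big|\le C\varepsilon(t,x),\qquad t\le s\le T_0 .
\end{equation}

Second, $\QQ$ \emph{preserves order}, because $Y$ cancels from the equation for $\xi$. Two solutions with the same noise and the same initial $\xi$ have the same $\xi$ at all times. Their means then solve the same scalar equation $dX=Y(s,X,\xi(s))\,ds+d\bar W$, and cannot cross.

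\begin{lemma}\label{lem:Z1}
There are a constant $C_1$ and a Borel function $Z_1:\R^N\to[-K,K]$ such that:
\begin{enumerate}
\item[(a)] $Z_1(X,\xi)=c(X)$ if $X$ is at distance at least $C_1\eta$ from the kinks;
\item[(b)] for every $\xi$, the total variation of $X\mapsto Z_1(X,\xi)$ is at most $C$;
\item[(c)] $|Y(T_1,x)-Z_1(x)|\le C\omega(x)$ for every $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
Start from $(T_1,x)$ with $\omega(x)\le\omega_0$, and recall that $\tau\le T-T_1\le2\eta$. By Eq.~\eqref{eq:coh}, $m(x_T)\le C\eta+\Theta$. The mean moves by a drift term of size at most $2K\eta$, plus a centered Gaussian of variance at most $2\eta/N$. We can therefore choose $C_1$ so that
\[
\PP\big(\max_i|x_i(T)-X|<C_1\eta\big)\ge1-N^{-6}.
\]
Suppose $X$ is at distance at least $C_1\eta$ from the kinks. On the event above, $e(T,x_T)=0$ and $Y(T,x_T)=c(X)$. Thus $\PP(B)\le N^{-6}$. Lemma \ref{lem:D} and Eq.~\eqref{eq:piv2} give $\E\int_{T_1}^T|\delta|^2\le C\omega^2$. By Eq.~\eqref{eq:LY}, $|Y(T_1,x)-c(X)|\le C\omega$.

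For these $X$ and all $\xi$, set $Z_1=c(X)$. For the remaining $X$, set
\[
Z_1(x)=\frac1\eta\,\E^{\QQ}_{T_1,x}\int_{T_1}^{T_0}Y\,ds=\frac{\E^{\QQ}_{T_1,x}X(T_0)-X}{\eta}.
\]
Eqs.~\eqref{eq:prelim} and \eqref{eq:mart} complete the proof of (c) when $\omega\le\omega_0$. When $\omega>\omega_0$, (c) follows from boundedness.

The remaining $X$ form at most $k-1$ intervals, each of length at most $C\eta$. On each of them $X+\eta Z_1$ is nondecreasing, by order preservation. On an interval of length $L$, this bounds the variation of $Z_1$ by $2K+2L/\eta$. Between these intervals $Z_1$ is constant, which proves (b).
\end{proof}

For $t\le T_1$, define $Z(t,x)=\E^{\QQ}_{t,x}Z_1(x_{T_1})$. Start the $\QQ$-system from finitely many ordered values of $X$, with the same $\xi$ and the same noise. The means at time $T_1$ are still ordered, so Lemma \ref{lem:Z1}(b) gives
\begin{equation}\label{eq:BV}
\int_\R|\partial_XZ(t,X,\xi)|\,dX\le C,\qquad t<T_1 .
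\end{equation}
Lemma \ref{lem:Z1}(c), Lemma \ref{lem:coh} and Eq.~\eqref{eq:mart} give
\begin{equation}\label{eq:YZ}
|Y-Z|(t,x)\le C\big(\varepsilon(t,x)+\omega(x)\big).
\end{equation}
We measure this error by the nonincreasing functions
\[
g(t)=\sup_{t\le s\le T_1}\ \sup_{x\in\R^N}\frac{|Y-Z|(s,x)}{\omega(x)}\le\frac{2K}\eta,\qquad d(t)=1+\int_t^{T_1}g(s)\,ds,
\]
and put $d=1$ on $[T_1,T]$.

\subsection{An approximate Hamilton--Jacobi equation}
The function $Z$ solves $\LL_0Z+Y\partial_XZ=0$. This is a viscous Burgers equation with error $(Y-Z)\partial_XZ$. The error may be very large near a tie, but Eq.~\eqref{eq:BV} controls its integral in $X$.

\begin{lemma}\label{lem:R}
There is a bounded function $R$ on $[0,T_1]\times\R^N$ with
\begin{equation}\label{eq:R}
|R(t,x)|\le Cd(t)\,\omega(x),\qquad \big|\LL R+\tfrac12\Gamma-\delta\cdot\nabla R\big|\le C\big(g\,\omega+N^{-1/2}|\delta|\big).
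\end{equation}
Under $\PP$, It\^o's formula holds for $R$ up to time $T_1$, and its martingale part is bounded.
\end{lemma}
\begin{proof}
Define
\begin{align*}
H(t,X,\xi)&=\int_{-\infty}^X\big((Y-Z)\partial_XZ\big)(t,z,\xi)\,dz,\\
U_1(X,\xi)&=h(X)-\int_{-\infty}^X\big(Z_1(z,\xi)-c(z)\big)dz .
\end{align*}
By Eq.~\eqref{eq:BV}, $H$ is bounded and $|H|\le Cg\,\omega$. We have $\partial_XU_1=-Z_1$, and $|U_1-h(X)|\le C\eta$ by Lemma \ref{lem:Z1}(a). Put
\[
U(t,\cdot)=S_{t,T_1}U_1-\int_t^{T_1}S_{t,s}\big(\tfrac12Z^2+H\big)(s,\cdot)\,ds .
\]
The operators $S_{t,s}$ commute with translations in $X$. Duhamel's formula for $Z$ therefore gives
\[
-\partial_XU=S_{t,T_1}Z_1+\int_t^{T_1}S_{t,s}(Y\partial_XZ)\,ds=Z .
\]

Let $R=U-\Phi$. Then $\partial_XR=\zeta-Z$, and $|R(T_1,\cdot)|\le C\eta$ by Eq.~\eqref{eq:Phi}. Moreover,
\[
\LL_0R=\tfrac12(Z^2-\zeta^2)+H=-\tfrac12(Z+\zeta)\,\partial_XR+H .
\]
By Lemma \ref{lem:lin}, $R(t,x)$ is the expectation of $R(T_1,x_{T_1})-\int_t^{T_1}H\,ds$ when every agent uses the action $\frac12(Z+\zeta)$. So $R$ is bounded, and Lemma \ref{lem:coh} gives the first inequality.

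Next, $\alpha\cdot\nabla R=Y\partial_XR+\delta\cdot\nabla R$, and hence
\[
\LL R=-\tfrac12(Y-\zeta)^2+\tfrac12(Y-Z)^2+H+\delta\cdot\nabla R .
\]
Since $(Y-Z)^2\le2Kg\,\omega$ and $|\Gamma-(Y-\zeta)^2|\le CN^{-1/2}|\delta|$, the second inequality follows.

Finally, for fixed $N$ and $q$, Lemma \ref{lem:lin} gives $|\nabla R|=O((T_1-t)^{-1/2})$. Thus $\int|\LL R|\,ds$ is bounded, which proves the last assertion.
\end{proof}

\subsection{Upper bound of the excess cost}
\begin{lemma}\label{lem:key}
For all $(t,x)\in[0,T]\times\R^N$, we have $\E_{t,x}\int_t^T\Gamma\,ds\le C\omega(x)$.
\end{lemma}
\begin{proof}
First let $t\le T_1$ and $\omega(x)\le\omega_0$. Write $d=d(t)$ and
\[
\mathcal I=\E\int_t^{T_1}\Gamma\,ds,\qquad \mathcal G^2=\E\int_t^{T_1}|\nabla R|^2ds<\infty .
\]
Apply It\^o's formula to $R$, and use Eq.~\eqref{eq:R} and the preliminary bound $\varepsilon\le C$. We obtain
\[
\mathcal I\le C\big(d\,\omega+\varepsilon\mathcal G+N^{-1/2}\varepsilon\big)\le C(d\,\omega+\mathcal G).
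\]
It\^o's formula for $R^2$ gives
\[
\mathcal G^2\le C\omega^2+Cd\;\E\Big[\omega_*\int_t^{T_1}\big(\Gamma+|\delta||\nabla R|+g\,\omega_*+N^{-1/2}|\delta|\big)ds\Big].
\]
By Eq.~\eqref{eq:weight}, we have
\[
\E\Big[\omega_*\int_t^{T_1}\Gamma\Big]\le C\omega(\mathcal I+\omega),\qquad \E\Big[\omega_*^2\int_t^{T_1}|\delta|^2\Big]\le C\omega^2 .
\]
Using the Cauchy--Schwarz inequality for the two terms containing $\delta$, we conclude that
\[
\mathcal G^2\le Cd\,\omega\,(d\,\omega+\mathcal I+\mathcal G)\le Cd\,\omega\,(d\,\omega+\mathcal G).
\]
Hence $\mathcal G\le Cd\,\omega$ and $\mathcal I\le Cd\,\omega$. Recall that $\Gamma$ is bounded and $T-T_1\le2\eta$. This covers the final time interval and the states with $\omega>\omega_0$, so
\begin{equation}\label{eq:Gamma}
\E_{t,x}\int_t^T\Gamma\,ds\le Cd(t)\,\omega(x)\qquad\text{for all }(t,x).
\end{equation}

We now feed this bound back into the estimate of the pivotal effects. The first inequality in Eq.~\eqref{eq:DW} gives $|D(s,x')|\le Cd(s)\,\omega(x')$ everywhere. The second, with Eqs.~\eqref{eq:weight} and \eqref{eq:Gamma}, then gives
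\[
\mathcal W(t,x)\le C\omega^2+Cd(t)\,\E\Big[\omega_*\int_t^T\Gamma\,ds\Big]\le Cd(t)^2\omega^2 .
\]
By Eq.~\eqref{eq:piv1}, $\varepsilon(t,x)\le Cd(t)\,\omega$ when $\omega\le\omega_0$. By Eq.~\eqref{eq:YZ}, $|Y-Z|\le Cd(t)\,\omega$ at these states. At all other states the same bound follows from $|Y-Z|\le2K$. Since $d$ is nonincreasing,
\[
g(t)\le Cd(t)=C\Big(1+\int_t^{T_1}g(s)\,ds\Big).
\]
The function $g$ is bounded, so Gronwall's lemma yields $d\le C$. The claim follows from Eq.~\eqref{eq:Gamma}.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}
\begin{proof}
In normal form, $\E m(x_0)\le CN$ and $\hj=j(X(T))$. Since $e^{-\lambda\tau}=N^{-96}$, Lemma \ref{lem:coh} gives $\E m(x_s)\le C\eta$ for $s\ge\tau$. Applying Lemma \ref{lem:key} at time $\tau$, we obtain
\begin{equation}\label{eq:total}
\E\int_0^T\Gamma\,dt\le4K^2\tau+C\,\E\omega(x_\tau)\le C\eta .
\end{equation}
Write $\kappa_j=\kappa_j(X(0))$ and $\kappa_*=\min_j\kappa_j$.

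\textbf{Proof of (ii).}
Using $X(T)=X(0)+\int_0^T\bar\alpha\,dt+\bar W(T)$ and completing the square, we get the pathwise identity
\[
h(X(T))+\frac1{2N}\int_0^T|\alpha|^2dt=\kappa_\hj+\frac1{2N}\sum_i\int_0^T(\alpha_i-c_\hj)^2dt-c_\hj\bar W(T).
\]
By It\^o's formula for $\Phi$, the left side has expectation $\E\Phi(0,X(0))+\frac12\E\int_0^T\Gamma\,dt$. By Eqs.~\eqref{eq:Phi} and \eqref{eq:total}, this is at most $\E\kappa_*+C\eta$. Also $\E|\bar W(T)|\le\sqrt{T/N}\le C\eta$. Undoing the change of variables affects only the constants, and (ii) follows.

\textbf{Proof of (i).}
Let $\hat X=X(0)+c_\hj T$. By (ii), $\E|X(T)-\hat X|^2\le C\eta$. For $j\ne\hj$, a direct calculation gives
\[
h_j(\hat X)-h_\hj(\hat X)=\kappa_j-\kappa_\hj+\tfrac12T(c_j-c_\hj)^2 .
\]
Hence, for every agent $i$ and every $j\neq\hj$,
\[
h_j(x_i(T))-h_\hj(x_i(T))\ge\tfrac12T\min_{j'\ne j''}(c_{j'}-c_{j''})^2-(\kappa_\hj-\kappa_*)-2K\big(|X(T)-\hat X|+m(x_T)\big).
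\]
The first term on the right is a positive constant. Apply Markov's inequality to $\kappa_\hj-\kappa_*$, to $|X(T)-\hat X|^2$ and to $m(x_T)$. It shows that the right side is positive with probability at least $1-C\eta$.

\textbf{Proof of (iii).}
By Lemma \ref{lem:D} and Eq.~\eqref{eq:total}, the equilibrium satisfies $\E\bar V(0,x_0)\le\E\Phi(0,X(0))+C\eta$.

Now consider arbitrary square-integrable actions $\gamma_i$. By Eq.~\eqref{eq:V} and the Lipschitz bound on $h$, their average cost is at least
\[
\E\Big[h(X(T))+\frac12\int_0^T\bar\gamma^2dt\Big]+\frac1N\sum_i\E\Big[\frac12\int_0^T(\gamma_i-\bar\gamma)^2dt-K|\xi_i(T)|\Big].
\]
The first expectation equals $\E\Phi(0,X(0))+\frac12\E\int_0^T(\bar\gamma-\zeta)^2dt$. Let $\xi^0$ be the deviations under zero actions and the same noise. By Eq.~\eqref{eq:rho},
\[
K|\xi_i(T)-\xi_i^0(T)|\le2K\int_0^Te^{-\lambda(T-t)}|\gamma_i-\bar\gamma|\,dt\le\frac12\int_0^T(\gamma_i-\bar\gamma)^2dt+\frac{K^2}\lambda .
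\]
Lemma \ref{lem:coh} gives $\E|\xi^0_i(T)|\le C\eta$. So the average cost is at least $\E\Phi(0,X(0))-C\eta$, which proves (iii).
\end{proof}

\subsection{Symmetry breaking with two destinations}
\begin{theorem}\label{th:sym}
Let $k=2$, $y_2=-y_1$, $\theta_1=\theta_2$ and $I=-I$. Let the initial states be independent Gaussians with mean $X_0$ and unit variance. Assume $N\ge2$, $q\le N$ and $\eta\le\eta_0$. Under the Markov perfect equilibrium:
\begin{enumerate}
\item[(i)] If $X_0=0$, then for each $j=1,2$ the probability that all agents choose $j$ lies in $[\frac12-C\eta,\frac12]$.
\item[(ii)] If $X_0\ne0$, all agents choose the destination nearer to $X_0$ with probability at least $1-C\eta(1+|X_0|^{-1})$.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem \ref{th:main} applies, because $\E\max_i|\xi_i(0)|\le\sqrt N$.

The reflection $(x,\psi)\mapsto(-x,-\psi)$ leaves the game invariant, so it preserves the unique equilibrium. If $X_0=0$, it also preserves the initial law. The two unanimous outcomes are then equally likely, and (i) follows from Theorem \ref{th:main}(i).

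Let $X_0\neq0$. The event $|X(0)-X_0|\le|X_0|/2$ fails with probability at most $2N^{-1/2}/|X_0|$. On this event, Eq.~\eqref{eq:kappa} shows that the farther destination costs at least $|X_0|/C$ more than the nearer one. By Theorem \ref{th:main}(ii) and Markov's inequality, $\hj$ is the farther destination with probability at most $C\eta/|X_0|$. Theorem \ref{th:main}(i) completes the proof.
\end{proof}

\begin{remark}
The conclusion fails for approximate equilibria. Take $X_0=0$ and the profile $\psi\equiv0$. The terminal deviations are then centered Gaussians of size $\lambda^{-1/2}$, much larger than $X(T)=O(N^{-1/2})$, so the population splits asymptotically evenly. Suppose agent $i$ alone deviates. The term $\rho\xi_i\bar\alpha$ in Eq.~\eqref{eq:V} contributes $O(\Lambda/N)$, and $\E|x_i(T)|\le C\eta$ by Lemma \ref{lem:coh}. The agent therefore gains at most $C\eta$, and deadlock is a $C\eta$-Nash equilibrium.
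\end{remark}

\section{Conclusions and Discussion}
We have identified the outcome of the scalar $N$-player min-LQG game with bounded aims in the regime $(\log N)^2\ll q\le N$. The mean-field equations allow both deadlock and consensus on an inferior destination. The exact closed-loop equilibrium asymptotically avoids both and attains the planner's cost. For the symmetric problem, the instability found by \citet{lori} for the self-consistency map thus has a counterpart in the actual motion of the agents. By Theorem \ref{th:main}(ii), the expected time that an average agent spends aiming a fixed distance away from the eventual destination is $O(\eta)$.

Each restriction has a definite role in the proof. The lower bound on $q$ keeps all agents together and makes every pair meet within a short time. The bound $q\le N$ makes the common velocity nearly a martingale. The bound on the aims gives existence of the equilibrium, and controls the quadratic term in Eq.~\eqref{eq:Le}. We have not proved selection, or existence, for unbounded aims, and we do not claim that the rate $\eta$ is sharp.

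The limit $N\to\infty$ at fixed $q$ is not settled here. In that limit the agents do not share one velocity to the accuracy required by the change of measure. The shape of the population then retains information about the past motion of its mean, and the order-preservation argument no longer applies. A multidimensional state space would also need new tools, since both the meeting of agents and the ordering of the means are one-dimensional facts.

\appendix
\section{Auxiliary results}
In Appendices \ref{app:lin} and \ref{app:wp}, constants may depend on $N$ and $q$. These results are used only qualitatively.

\subsection{Linear equations}\label{app:lin}
\begin{lemma}\label{lem:lin}
Let $T'\le T$. Let $\gamma(t,x)\in\R^N$ be bounded and Borel, and let $f$ be Borel with $|f|\le C(1+|x|)^n$, where $n\in\{0,1\}$. Let $F_1$ be Lipschitz, with $\nu=0$, or bounded and Borel, with $\nu=1/2$. Then
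\[
F(t,\cdot)=S_{t,T'}F_1+\int_t^{T'}S_{t,s}(\gamma\cdot\nabla F+f)(s,\cdot)\,ds
\]
has a unique solution with $|\nabla F|\le C(T'-t)^{-\nu}(1+|x|)^n$. For $t<T'$, it belongs to the parabolic Sobolev space $W^{1,2}_{p,\mathrm{loc}}$ for every finite exponent $p$, and it solves $(\LL_0+\gamma\cdot\nabla)F=-f$. These bounds are uniform over data obeying fixed bounds.

It\^o's formula holds for $F$, up to time $T'$, along Eq.~\eqref{eq:sde} with any bounded actions. In particular, $F(t,x)$ is the expectation of $F_1(x_{T'})+\int_t^{T'}f\,ds$ under the actions $\gamma$.
\end{lemma}
\begin{proof}
Differentiating the Gaussian kernel gives $|\nabla S_{t,s}\phi|\le C(s-t)^{-1/2}(1+|x|)^n$ whenever $|\phi|\le(1+|x|)^n$. Also $S_{t,s}$ does not increase Lipschitz constants. So $\nabla F$ obeys a Volterra equation with an integrable kernel. Picard iteration gives existence, uniqueness and the gradient bound.

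Interior parabolic estimates give the Sobolev regularity, so the It\^o--Krylov formula applies before $T'$ \citep[Section 2.10]{krylov}. Under zero actions, $S_{s,T'}F_1(x_s)\to F_1(x_{T'})$ almost surely, by martingale convergence. By Girsanov's theorem, the same holds under bounded actions. The integral term in the equation for $F$ tends to zero as $s\to T'$, so It\^o's formula extends to $T'$. The growth bounds allow us to take expectations.
\end{proof}

\subsection{Proof of Theorem \ref{th:wp}}\label{app:wp}
The argument is of a standard type; see \citet{hm} for related existence results.
\begin{proof}
For any profile $\alpha$, Lemma \ref{lem:lin} applies to the costs $V_i$ and gives $|\nabla V_i|\le C(1+|x|)$. Let
\[
\mathcal H_i(z)=\tfrac12z^2+z\,(\partial_iV_i-\rho\xi_i/N).
\]
If agent $i$ switches to $\alpha_i'$, It\^o's formula shows that its cost changes by the expectation of $\int(\mathcal H_i(\alpha_i')-\mathcal H_i(\alpha_i))\,ds$ under the new profile. After the initial time, the law of the state is equivalent to Lebesgue measure. Taking $\alpha_i'$ to be the minimizer of $\mathcal H_i$ on $A$, we see that $\alpha$ is an equilibrium if and only if Eq.~\eqref{eq:foc} holds almost everywhere.

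\textbf{Existence.}
The profiles form a closed, bounded, convex subset of $L^2(e^{-|x|^2}dx\,dt;\R^N)$. Map each profile to the right side of Eq.~\eqref{eq:foc}. By the uniform Sobolev bounds, the gradients $\nabla V_i$ are precompact for locally uniform convergence, so the range of the map is precompact. If a sequence of profiles converges, any subsequential limit of their costs solves the Duhamel equation of the limiting profile, by dominated convergence. Uniqueness in Lemma \ref{lem:lin} shows that the map is continuous. Schauder's theorem provides a fixed point.

\textbf{Uniqueness.}
Let $\alpha,\alpha'$ be equilibria whose value vectors $V,V'$ agree at some time $t_1$, and put $F=V-V'$. Eq.~\eqref{eq:foc} gives $|\alpha-\alpha'|\le|\nabla F|$. Let $\LL$ be the generator for $\alpha$. Subtracting the equations for $V$ and $V'$ gives $|\LL F|\le C(1+|x|)|\nabla F|$. Hence
\[
\LL|F|^2\ge-C_*(1+|x|^2)|F|^2
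\]
for some constant $C_*$. It follows that $|F(s,x_s)|^2\exp\big(C_*\int_t^s(1+|x_u|^2)du\big)$ is a local submartingale, which vanishes at $t_1$.

We have $\sup_s|x_s|\le C(1+|x|+\sup_s|W(s)-W(t)|)$. So the supremum of this local submartingale is integrable if $t_1-t$ is below a positive constant that does not depend on $x$ or $t_1$. Then $F(t,x)=0$. Starting from $t_1=T$ and iterating gives $V=V'$, and so $\alpha=\alpha'$.

\textbf{Symmetry.}
Exchanging agents $i$ and $l$ maps the equilibrium to an equilibrium, and hence to itself. Thus $V_i(t,x)=V_l(t,x')$, where $x'$ is $x$ with these two coordinates exchanged. If $x_i=x_l$, then $x'=x$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:coh}}\label{app:coh}
\begin{proof}
Constants are again independent of $N$ and $q$. Let $O_i(s)=\int_t^se^{-\int_u^s\rho}\,dW_i(u)$. Variation of constants and Eq.~\eqref{eq:rho} give the first part of Eq.~\eqref{eq:coh}, with
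\[
\Theta=4K/\lambda+2\max_i\sup_s|O_i(s)| .
\]
Divide $[t,T]$ into at most $1+\Lambda T\le C\sqrt N$ intervals of length at most $1/\Lambda$. At a left endpoint $s_0$, the Gaussian variable $O_i(s_0)$ has variance at most $2/\lambda$. On the corresponding interval,
\[
|O_i(s)|\le|O_i(s_0)|+\Big|\int_{s_0}^se^{\int_{s_0}^u\rho}\,dW_i(u)\Big|,
\]
and the last martingale has quadratic variation at most $e^2/\Lambda$. The Gaussian maximal inequality and a union bound give
\[
\PP\big(\max_i\sup_s|O_i(s)|>z\eta\big)\le CN^{3/2}e^{-z^2\lambda\eta^2/C}.
\]
Since $\lambda\eta^2$ is a fixed positive multiple of $\log N$, this proves the tail bound.

It follows from $\omega_*\le2\omega+\Theta$ that $\|\omega_*\|_{L^8}\le C\omega$. Choose a constant $z_0$ with $\PP(\Theta>z_0\eta)\le N^{-12}$. On the complement of this event, $\omega_*\le C\omega$. On the event itself, H\"older's inequality bounds the contribution to $\E[\omega_*^nG]$ by $\|\omega_*\|_{L^{4n}}^n\|G\|_{L^2}N^{-3}$. This proves Eq.~\eqref{eq:weight}.
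\end{proof}

\end{document}
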